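# Balanced Block Neumann–Neumann/FETI-DP Preconditioners for Three-Field Discretizations of Biot's Consolidation Model with Jumping Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design and analyze a preconditioner for the positive definite interface system that Chu, Pavarino and Zampini derived from the total pressure formulation of Biot's model. Their block BDDC/FETI-DP preconditioner has the condition number bound $C_0(1+\log(H/h))^2$. We show that $C_0$ cannot be uniform in the coefficient jumps, and we give a preconditioner that removes both this dependence and the logarithm. It uses a deluxe-type scaling with an overlap $\delta\in[h,H]$ around the subdomain edges and vertices, and at most five (2D) or eight (3D) additional coarse vectors per subdomain. We assume that the subdomains form a regular coarse mesh, that the shear modulus and the conductivity are constant on each subdomain, and that the Stokes pair is uniformly inf-sup stable on the subdomains. We also assume that the two pressures use the same element or that Poisson's ratio stays away from zero. The condition number is then at most $C(1+\log(H/\delta))^2$, hence bounded when $\delta$ is a fixed fraction of $H$. The constant is independent of the values and jumps of all five coefficients, including a vanishing storage coefficient, and of the mesh sizes, the number of subdomains and the primal space.

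## 1. Introduction

Biot's consolidation model governs the deformation of an elastic porous solid saturated by a fluid. Its coefficients can change by many orders of magnitude from one material to the next, and its displacement–pressure discretizations may lock. The total pressure formulation of [15, 20] avoids locking by combining a stable Stokes pair with a Lagrange space for the fluid pressure.

The resulting systems are large and indefinite. Block preconditioners that are robust in the model parameters are studied in [3, 4, 15]. Among domain decomposition methods, interface formulations for mixed discretizations appear in [12] and a monolithic Schwarz method in [18]. FETI-DP is applied in [10] to the displacement step of a decoupled scheme, with a bound containing $(1+\log(H/h))^2$ and a factor that depends on the Lamé coefficients. General saddle point problems are treated in [19] with coarse spaces whose dimension is determined by local eigenproblems.

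The closest work is that of Chu, Pavarino and Zampini [5]. Extending methods for Stokes flow [16, 23] and almost incompressible elasticity [24], they reduce the three-field system to a positive definite operator $G$ acting on the two interface pressures and a Lagrange multiplier. For the storage coefficient $c_0=\alpha^2/\lambda$ and suitable primal spaces, their main theorem states that their block preconditioner satisfies
$$\operatorname{cond}(M_{\rm CPZ}^{-1}G)\le C_0\Big(1+\log\frac Hh\Big)^2,\tag{1.1}$$
with $C_0$ independent of the number $N$ of subdomains and of the sizes $H$ and $h$.

We keep the operator $G$, change the preconditioner, and improve (1.1) in two ways (Theorem 5.4). As in [5], the shear modulus $\mu$ and the conductivity $\kappa$ are constant on each subdomain, and the subdomains form a coarse mesh, which we take to be shape-regular and quasi-uniform.

First, the ratio $H/h$ is replaced by $H/\delta$, where the overlap $\delta\in[h,H]$ is free. The logarithm therefore disappears when $\delta$ is proportional to $H$. This needs only the global inf-sup condition assumed in [5], and it holds for every primal space that makes the partially assembled elasticity matrix invertible.

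Second, suppose that the Stokes pair is uniformly stable on the subdomains, and that the two pressures use the same element or $\mu/\lambda$ is bounded. Then the constant is independent of $\mu,\lambda,\alpha,\kappa$ and $c_0\ge0$, and of the domain and its Dirichlet boundary. The coefficients $\lambda,\alpha,c_0$ may even jump from element to element. No such uniformity holds in (1.1), as we show by two examples.

Several ingredients are known. Regularized Neumann problems come from [9] and deluxe scaling from [7]. Overlap at edges and vertices, with bounds in terms of $\log(H/\delta)$, comes from the vertex space methods [8, 21]. Balancing is due to [17] and was combined with FETI-DP in [13]. Our displacement coarse vectors are modeled on one-level FETI [14], and subdomain mean pressures serve as coarse unknowns in [11]. Our contribution is an overlapping deluxe average that treats the two pressures jointly, a coarse space that couples them to the multiplier, and the resulting uniform estimates for $G$.

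Section 2 fixes the discretization and Section 3 the reduced system. The preconditioner is built in Section 4 and analyzed in Section 5. Section 6 contains the two examples, and Section 7 closes the paper.

## 2. Mixed finite element discretization

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope. Let $\mathcal T_h$ be a conforming, shape-regular mesh of simplices or parallelepipeds of diameter at most $h$. The nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$ are unions of elements, and $H\ge h$ is their largest diameter.

One time step of Biot's model reads
$$-\operatorname{div}\big(2\mu\epsilon(u)+(\lambda\operatorname{div}u-\alpha p)I\big)=f,\qquad c_0p+\alpha\operatorname{div}u-\operatorname{div}(\kappa\nabla p)=f_p .$$
We impose $u=0$ on $\Gamma_d$, $p=0$ on $\Gamma_p$, and natural conditions elsewhere. Here $\Gamma_d$ and $\Gamma_p$ are nonempty unions of boundary faces of $\mathcal T_h$, and $\Gamma_d=\partial\Omega$ is allowed. The coefficients $\mu,\lambda,\kappa>0$ and $\alpha,c_0\ge0$ are constant on each element. The total pressure is $\xi=\alpha p-\lambda\operatorname{div}u$.

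The spaces $V\subset H^1_{\Gamma_d}(\Omega)^d$, $W\subset L^2(\Omega)$ and $Q\subset H^1_{\Gamma_p}(\Omega)$ are obtained by affine maps from fixed Lagrange reference elements or macroelements. The space $W$ may be continuous or discontinuous. This covers all the elements used in [5].

We write $w=(\xi,p)\in P:=W\times Q$ and define
$$a_i(u,v)=\int_{\Omega_i}2\mu\,\epsilon(u):\epsilon(v),\qquad b_i(v,w)=-\int_{\Omega_i}\xi\operatorname{div}v,$$
$$c_i(w,w')=\int_{\Omega_i}\lambda^{-1}(\xi-\alpha p)(\xi'-\alpha p')+c_0\,pp'+\kappa\nabla p\cdot\nabla p'.$$
Their sums over $i$ are denoted by $a,b,c$. The form $c$ is positive definite on $P$. The discrete problem is to find $(u,w)\in V\times P$ such that
$$a(u,v)+b(v,w)=(f,v),\qquad b(u,w')-c(w,w')=-(f_p,p')\tag{2.1}$$
for all $(v,w')\in V\times P$. For $c_0=\alpha^2/\lambda$, its matrix is that of [5].

The next two assumptions are used only where they are named.

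**Assumption 1.** The coefficients $\mu$ and $\kappa$ take constant values $\mu_i,\kappa_i$ on each $\Omega_i$.

**Assumption 2.** The subdomains are the cells of a conforming, shape-regular, quasi-uniform mesh of simplices or parallelepipeds.

Until Section 6, $C$ denotes a constant that depends only on $d$, the reference elements, the shape regularity of $\mathcal T_h$ and, when Assumption 2 is used, the constants in that assumption. Three other quantities are tracked explicitly.

The first is a Poincaré–Korn constant $C_P$ such that, for all $i$ and all $H^1$ functions $q$ and $v$ on $\Omega_i$,
$$\|q-\bar q_i\|_{\Omega_i}\le C_PH\|\nabla q\|_{\Omega_i},\qquad \inf_{r\ \rm rigid}\|v-r\|_{\Omega_i}\le C_PH\|\epsilon(v)\|_{\Omega_i}.\tag{2.2}$$
Here $\bar q_i$ is the mean over $\Omega_i$, and norms indexed by a set are $L^2$ norms. Such a constant exists for John domains [1]. Under Assumption 2 we have $C_P\le C$, as well as Korn's second inequality
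$$\|\nabla v\|_{\Omega_i}^2\le C\big(\|\epsilon(v)\|_{\Omega_i}^2+H^{-2}\|v\|_{\Omega_i}^2\big).\tag{2.3}$$

The second is an inf-sup constant. Put $V_0^{(i)}=V\cap H_0^1(\Omega_i)^d$. Let $\beta_S,\beta_L\in[0,1]$ satisfy, for all $\xi\in W$ and all $i$,
$$\sup_{v\in V}\frac{(\operatorname{div}v,\xi)}{\|\epsilon(v)\|_\Omega}\ge\beta_S\|\xi\|_\Omega,\qquad \sup_{v\in V_0^{(i)}}\frac{(\operatorname{div}v,\xi)}{\|\epsilon(v)\|_{\Omega_i}}\ge\beta_L\|\xi-\bar\xi_i\|_{\Omega_i}.\tag{2.4}$$
The hypothesis of [5] is $\beta_S>0$. The condition $\beta_L>0$ is the usual Stokes stability on each subdomain; see [2] for Taylor–Hood elements and their mesh conditions. We set
$$\beta=\max\big\{\beta_L,\ \beta_S(\min\mu/\max\mu)^{1/2}\big\}.$$

The third is
$$\eta=\begin{cases}1&\text{if $W$ and $Q$ have the same reference element},\\ 1+\max_\Omega(\mu/\lambda)&\text{otherwise.}\end{cases}$$
Thus $\eta=1$ for the $Q_2$–$Q_1$–$Q_1$ and $P_2$–$P_1$–$P_1$ elements. For any elements, $\eta\le2$ if Poisson's ratio is at least $1/4$.

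## 3. Subspace decomposition and the interface operator

### 3.1. Subspace decomposition

The interface $\Gamma$ is the set of points that belong to at least two closed subdomains. Let $V^{(i)}$ and $P^{(i)}$ be the restrictions of $V$ and $P$ to $\Omega_i$, and let
$$V_b=\prod_iV^{(i)},\qquad P_b=\prod_iP^{(i)}.$$
The forms $a,b,c$ are defined on these broken spaces. The assembled spaces $V\subset V_b$ and $P\subset P_b$ consist of the functions whose values agree at shared nodes. If $W$ is discontinuous, none of its nodes is shared.

For $w\in P$, let $R_\Gamma w\in P_\Gamma$ be the vector of its values at the shared nodes. A vector $g\in P_\Gamma$ acts on $P$ by $\langle g,w\rangle=g^TR_\Gamma w$.

### 3.2. Dual-primal decomposition

Let $\widetilde V$ be the displacement space in which only the primal variables are assembled. Let $B_\Delta$ be the jump operator on $\widetilde V$, and let $\Lambda$ be its range. We use only the following properties:
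$$V\subset\widetilde V\subset V_b,\qquad \ker B_\Delta=V,\qquad a\text{ is positive definite on }\widetilde V.\tag{3.1}$$
Let $A,B,\mathcal C$ be the matrices of $a,b,c$ on $\widetilde V$ and $P$. Problem (2.1) is equivalent to a system on $\widetilde V\times P\times\Lambda$ with matrix
$$\begin{bmatrix}A&B^T&B_\Delta^T\\ B&-\mathcal C&0\\ B_\Delta&0&0\end{bmatrix}.\tag{3.2}$$

### 3.3. The reduced system

Eliminating the displacement from (3.2) leaves $-\mathcal S$, where
$$\mathcal S=T\begin{bmatrix}A^{-1}&0\\0&\mathcal C\end{bmatrix}T^T,\qquad T=\begin{bmatrix}B&I\\ B_\Delta&0\end{bmatrix}.$$
Since $T$ maps onto $P\times\Lambda$, the operator $\mathcal S$ is positive definite. Its Schur complement on $X=P_\Gamma\times\Lambda$ is denoted by $G$.

The order of elimination does not matter, so $G$ is the reduced operator of [5, Section 3.3]. (In the formula printed there, the block $\widetilde C$ must be taken with the opposite sign.) We write residual vectors as $y=(g,j)\in X$.

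### 3.4. Preliminary results

**Lemma 3.1.** *For every $y=(g,j)\in X$,*
$$y^TG^{-1}y=\min_{u\in\widetilde V,\ B_\Delta u=j}\Big\{a(u,u)+\sup_{w\in P}\frac{(\langle g,w\rangle-b(u,w))^2}{c(w,w)}\Big\}.\tag{3.3}$$

*Proof.* The inverse of a Schur complement is a diagonal block of the full inverse. Hence $y^TG^{-1}y=\hat y^T\mathcal S^{-1}\hat y$ with $\hat y=(R_\Gamma^Tg,j)$. For surjective $T$ and positive definite $\mathcal D$,
$$\hat y^T(T\mathcal D^{-1}T^T)^{-1}\hat y=\min\{x^T\mathcal Dx:\ Tx=\hat y\}.$$
Take $\mathcal D=\operatorname{diag}(A,\mathcal C^{-1})$. The constraint says that $x=(u,R_\Gamma^Tg-Bu)$ with $B_\Delta u=j$, which gives (3.3). ∎

We equip $V_b$ and $P_b$ with the regularized norms
$$\|u\|_+^2=a(u,u)+H^{-2}\int_\Omega2\mu|u|^2,\qquad \|w\|_+^2=c(w,w)+\int_\Omega\frac{d}{2\mu}\xi^2+H^{-2}\int_\Omega\kappa p^2.$$
The inner products are written $(\cdot,\cdot)_+$. Their matrices $A_+$ and $S_+$ are positive definite and block diagonal, with one sparse block per subdomain. Since $|\operatorname{div}u|\le\sqrt d\,|\epsilon(u)|$,
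$$|b(u,w)|\le a(u,u)^{1/2}\Big(\int_\Omega\frac d{2\mu}\xi^2\Big)^{1/2}\qquad\forall u\in V_b,\ w\in P_b.\tag{3.4}$$

**Lemma 3.2.** *For $y=(g,j)\in X$ and $w\in P$, we have $\langle g,w\rangle^2\le (y^TG^{-1}y)\,\|w\|_+^2$.*

*Proof.* Let $u$ be the minimizer in (3.3) and let $m^2$ be the corresponding supremum. Then
$$|\langle g,w\rangle|\le m\,c(w,w)^{1/2}+|b(u,w)|.$$
Apply (3.4), the Cauchy–Schwarz inequality, and $m^2+a(u,u)=y^TG^{-1}y$. ∎

## 4. Subspace solvers and operators

Our preconditioner is
$$M^{-1}=G_0+(I-G_0G)\,M_1^{-1}(I-GG_0),\qquad M_1^{-1}=\begin{bmatrix}M_P^{-1}&0\\0&M_\Lambda^{-1}\end{bmatrix}.\tag{4.1}$$
The two diagonal blocks and the coarse solver $G_0$ are defined below.

### 4.1. Cutoff and scaling operators

For $z\in\delta\mathbb Z^d$, let $\theta_z$ be the multilinear hat function of the Cartesian grid of spacing $\delta$. It is positive exactly on the cube $O_z=z+(-\delta,\delta)^d$. We use one of two families of pairs $(\theta_k,O_k)$, each with a length function $\sigma$.

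*The cube family* is defined for arbitrary subdomains. Take $\delta=H$, keep the cubes that meet $\Gamma$, and set $\sigma\equiv H$.

*The face–cube family* is defined under Assumption 2, for any $\delta\in[h,H]$. Let $\mathcal W$ be the union of the closed subdomain edges if $d=3$, and of the subdomain vertices if $d=2$. Put
$$\rho=\operatorname{dist}(\cdot,\mathcal W),\qquad\sigma=\delta+\rho.$$
Keep the cubes that meet $\{\rho\le\delta\}$, and let $\chi$ be one minus the sum of their hat functions. Then $0\le\chi\le1$, and $\chi=0$ on $\{\rho\le\delta\}$.

For each $(d-1)$-dimensional face $F=\overline\Omega_i\cap\overline\Omega_j$, add the function
$$\theta_F=\chi\,\max\Big\{0,\ 1-\frac{\operatorname{dist}(\cdot,F)}{\gamma\rho}\Big\}\quad\text{on }\overline\Omega_i\cup\overline\Omega_j,$$
with $\theta_F=0$ on $\mathcal W$ and outside these two subdomains. Its set $O_F$ consists of the points of $\overline\Omega_i\cup\overline\Omega_j$ that lie in no other closed subdomain. The number $\gamma>0$ is chosen so that, for every face $F$ of every $\Omega_i$,
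$$\operatorname{dist}(x,F)\ge\gamma\operatorname{dist}(x,\partial F)\ge\gamma\rho(x)\qquad\forall x\in\partial\Omega_i\setminus F.\tag{4.2}$$
The first inequality is elementary on a reference simplex or cube. An affine map then shows that $\gamma$ depends only on the shape regularity.

**Lemma 4.1.** *In both families, $0\le\theta_k\le1$ and $\theta_k=0$ outside $O_k$. Moreover:*

1. *$\sum_k\theta_k=1$ on $\Gamma$.*
2. *Each closed element $K\in\mathcal T_h$ meets at most $n_0=3^d+2d$ of the sets $O_k$.*
3. *On $K$, each $\theta_k$ has Lipschitz constant at most $C/\max_K\sigma$.*

*Proof.* The hat functions sum to one and satisfy $|\nabla\theta_z|\le\sqrt d/\delta$. An element has diameter at most $\delta$, so it meets at most $3^d$ cubes. This settles the cube family.

Now consider the face–cube family. By (4.2), $\theta_F$ vanishes on $(\partial\Omega_i\cup\partial\Omega_j)\setminus F$. It also vanishes on $\partial F\subset\mathcal W$, and hence outside $O_F$. On $F$ it equals $\chi$. Every point of $\Gamma\setminus\mathcal W$ lies in exactly one face, and $\chi=0$ on $\mathcal W$. Thus $\sum_F\theta_F=\chi$ on $\Gamma$, which proves 1.

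An element of $\Omega_i$ meets $O_F$ only if $F$ is one of the at most $2d$ faces of $\Omega_i$. This proves 2.

The retained cubes lie in $\{\rho\le(1+2\sqrt d)\delta\}$, so $|\nabla\theta_z|+|\nabla\chi|\le C/\sigma$. The second factor of $\theta_F$ has gradient at most $(1+\gamma^{-1})/\rho$, and $\rho\ge\sigma/2$ wherever $\chi\ne0$. Hence $|\nabla\theta_F|\le C/\sigma$. Finally, $K$ is convex, and $h\le\delta$ gives $\max_K\sigma\le2\min_K\sigma$. This proves 3. ∎

Let $(U_b,U)$ stand for either $(V_b,V)$ or $(P_b,P)$. Let $U_k\subset U_b$ consist of the functions that vanish at all nodes outside $O_k$. Let $\Theta_k:U_b\to U_k$ multiply the value at each node $x$ by $\theta_k(x)$. Let $\Pi_k$ be the $(\cdot,\cdot)_+$-orthogonal projection of $U_k$ onto $U_k\cap U$. The *overlapping deluxe average* is
$$E=I-\sum_k(I-\Pi_k)\Theta_k.\tag{4.3}$$
We write $E_V$ and $E_P$ for its two instances.

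Applying $\Pi_k$ requires one positive definite Dirichlet solve. It is posed either on two adjacent subdomains, as in ordinary deluxe scaling, or on the nodes in a cube of side $2\delta$.

The operator $E$ is a projection of $U_b$ onto $U$. Indeed,
$$Eu=\Big(u-\sum_k\Theta_ku\Big)+\sum_k\Pi_k\Theta_ku,$$
and the first term vanishes at all shared nodes, so $Eu\in U$. If $u\in U$, then $\Theta_ku\in U_k\cap U$, so $Eu=u$.

### 4.2. The coupled pressure sub-solver

The two pressures are preconditioned together by the Neumann–Neumann operator
$$M_P^{-1}=R_\Gamma E_PS_+^{-1}E_P^TR_\Gamma^T.$$
Equivalently,
$$g^TM_P^{-1}g=\sup_{w\in P_b}\frac{\langle g,E_Pw\rangle^2}{\|w\|_+^2}.\tag{4.4}$$

### 4.3. The Lagrange multiplier sub-solver

For $j\in\Lambda$, choose $u\in\widetilde V$ with $B_\Delta u=j$ and set
$$Lj=(I-E_V)u.$$
By (3.1), $Lj$ is independent of the choice of $u$, belongs to $\widetilde V$, and satisfies $B_\Delta Lj=j$. We define
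$$M_\Lambda^{-1}=L^TA_+L,\qquad\text{so that}\qquad j^TM_\Lambda^{-1}j=\|Lj\|_+^2.\tag{4.5}$$

### 4.4. The coarse solver

Take subspaces $Z_i\subset V^{(i)}$ and $Y_i\subset P^{(i)}$, with products $Z\subset V_b$ and $Y\subset P_b$. We call $y=(g,j)$ *balanced* if
$$\big(Lj,(I-E_V)r\big)_+=0\qquad\forall r\in Z,\tag{4.6}$$
$$\langle g,E_Pz\rangle-b(Lj,z)=0\qquad\forall z\in Y.\tag{4.7}$$
These conditions are linear in $y$. Write them as $\Psi^Ty=0$, where $\Psi$ has linearly independent columns in $X$, at most $\dim Z+\dim Y$ in number. Then put
$$G_0=\Psi(\Psi^TG\Psi)^{-1}\Psi^T.$$

The *standard coarse space* is given by the following choice.

- $Z_i$ is the $(\cdot,\cdot)_+$-orthogonal complement in $V^{(i)}$ of the functions that are $L^2(\Omega_i)$-orthogonal to all rigid motions.
- $Y_i$ is the $(\cdot,\cdot)_+$-orthogonal complement in $P^{(i)}$ of the pairs with $\bar\xi_i=\bar p_i=0$.

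These spaces are spanned by the solutions of $d(d+1)/2$ local problems with $A_+$ and two local problems with $S_+$. The coarse dimension is therefore at most $5N$ for $d=2$ and $8N$ for $d=3$.

Under Assumption 2, the coarse problem can be solved in sparse form. The vectors that (4.6) and (4.7) associate with $Z_i$ and $Y_i$ are supported within distance $CH$ of $\Omega_i$. Eliminating the primal displacements last gives $G=G_{\rm loc}+\Phi S_{\Pi\Pi}^{-1}\Phi^T$. Here $G_{\rm loc}$ is a sum of subdomain matrices, $\Phi$ has local columns, and $S_{\Pi\Pi}$ is the primal matrix of [5]. Hence $\Psi^TG\Psi$ is a Schur complement of the sparse matrix
$$\begin{bmatrix}\Psi^TG_{\rm loc}\Psi&\Psi^T\Phi\\ \Phi^T\Psi&-S_{\Pi\Pi}\end{bmatrix}.$$

### 4.5. Stability of the averaging operators

**Lemma 4.2.** *For the face–cube family and every $v\in H^1(\Omega_i)$,*
$$\|\sigma^{-1}v\|_{\Omega_i}^2\le C\Big(1+\log\frac H\delta\Big)^2\big(\|\nabla v\|_{\Omega_i}^2+H^{-2}\|v\|_{\Omega_i}^2\big).$$

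*Proof.* Using the reference cell, extend $v$ to $\tilde v\in H^1(\mathbb R^d)$, supported within distance $H$ of $\Omega_i$, with
$$\|\nabla\tilde v\|_{\mathbb R^d}^2\le C\big(\|\nabla v\|_{\Omega_i}^2+H^{-2}\|v\|_{\Omega_i}^2\big).$$
On $\Omega_i$ we have $\rho\le H$, and only boundedly many coarse edges (vertices if $d=2$) lie within distance $H$ of $\Omega_i$. It therefore suffices to bound $\int\tilde v^2(\delta+t)^{-2}$, where $t$ is the distance to the line through one such edge, or to one such vertex.

Put $R=4H$. By density, we may assume that $\tilde v$ is smooth and supported in $\{t<R\}$. Along each ray on which $t$ is the radial coordinate, the Cauchy–Schwarz inequality gives
$$|\tilde v(t)|^2\le\log(R/t)\int_0^R|\partial_s\tilde v(s)|^2\,s\,ds.$$
Multiply by $t(\delta+t)^{-2}$ and integrate in cylindrical or polar coordinates. This yields
$$\int_{\mathbb R^d}\frac{\tilde v^2}{(\delta+t)^2}\le\|\nabla\tilde v\|_{\mathbb R^d}^2\int_0^R\frac{t\log(R/t)}{(\delta+t)^2}\,dt.$$
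Splitting at $t=\delta$ bounds the last integral by $\frac14+\frac12\log(R/\delta)+\frac12\log^2(R/\delta)$. ∎

**Lemma 4.3.** *Use either the cube family, or the face–cube family together with Assumption 1. Then*
$$\|(I-E_V)u\|_+^2\le\omega\|u\|_+^2\quad\forall u\in V_b,\qquad \|E_Pw\|_+^2\le\omega\|w\|_+^2\quad\forall w\in P_b,\tag{4.8}$$
*with $1\le\omega\le C\eta\,(1+\log(H/\delta))^2$.*

*Proof.* Fix an element $K$ and a cutoff $\theta=\theta_k$. Write $\Theta=\Theta_k$, and let $\theta_K$ be the value of $\theta$ at some point of $K$. For a shape function $v$, the norm $\|v\|_K^2$ is equivalent to $h_K^d\sum_x|v(x)|^2$, where $x$ runs over the nodes of $K$. The function $\Theta v-\theta_Kv$ has nodal values $(\theta(x)-\theta_K)v(x)$. Lemma 4.1 and the inverse inequality thus give
$$\|\Theta v\|_K\le C\|v\|_K,\qquad\|\nabla(\Theta v-\theta_Kv)\|_K\le C\|\sigma^{-1}v\|_K.\tag{4.9}$$
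Consequently,
$$\|\epsilon(\Theta u)\|_K\le\|\epsilon(u)\|_K+C\|\sigma^{-1}u\|_K,\qquad\|\nabla\Theta p\|_K\le\|\nabla p\|_K+C\|\sigma^{-1}p\|_K.$$

The coefficients are constant on $K$, so (4.9) also controls the terms of order zero, except for the one that couples $\xi$ and $p$. If $W$ and $Q$ have the same reference element, then $\xi-\alpha p$ is a shape function on $K$, and
$$\lambda^{-1}\|\Theta\xi-\alpha\Theta p\|_K^2=\lambda^{-1}\|\Theta(\xi-\alpha p)\|_K^2\le C\lambda^{-1}\|\xi-\alpha p\|_K^2.$$
Otherwise, $\lambda^{-1}\le\eta\mu^{-1}$, and
$$\lambda^{-1}\|\Theta\xi-\alpha\Theta p\|_K^2\le C\lambda^{-1}\big(\|\xi\|_K^2+\|\alpha p\|_K^2\big)\le C\big(\eta\mu^{-1}\|\xi\|_K^2+\lambda^{-1}\|\xi-\alpha p\|_K^2\big).$$

A function in $U_k$ vanishes on every element that does not meet $O_k$. Summing over $K$ and $k$ with Lemma 4.1(2), we obtain
$$\sum_k\|\Theta_ku\|_+^2\le C\Big(\|u\|_+^2+\int_\Omega\mu\sigma^{-2}|u|^2\Big),\qquad \sum_k\|\Theta_kw\|_+^2\le C\Big(\eta\|w\|_+^2+\int_\Omega\kappa\sigma^{-2}p^2\Big).$$
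For the cube family, $\sigma=H$, so the two integrals are bounded by $\|u\|_+^2$ and $\|w\|_+^2$. For the face–cube family, $\mu$ and $\kappa$ are constant on each subdomain. Lemma 4.2 and (2.3) then give the same bounds with the factor $C(1+\log(H/\delta))^2$.

Finally, $I-\Pi_k$ is an orthogonal projection in $U_k$. Using Lemma 4.1(2) again, we find for every $v\in U_b$ that
$$\|(I-E)v\|_+^2\le n_0\sum_k\|(I-\Pi_k)\Theta_kv\|_+^2\le n_0\sum_k\|\Theta_kv\|_+^2.$$
This proves the first estimate in (4.8). The second follows from the triangle inequality. ∎

## 5. Convergence rate estimates

### 5.1. Estimates for the coarse space

For $w\in P$, let $v_w\in V$ solve $a(v_w,v)=b(v,w)$ for all $v\in V$. The assembled pressure Schur complement is the positive definite form
$$s(w,w')=c(w,w')+b(v_w,w')=c(w,w')+a(v_w,v_{w'}).$$
Note that $a(v_w,v_w)=\sup_{v\in V}b(v,w)^2/a(v,v)$. The spaces $V_0^{(i)}\subset V$ are mutually $a$-orthogonal, so
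$$a(v_w,v_w)\ge\sum_i\sup_{v\in V_0^{(i)}}\frac{b_i(v,w)^2}{a_i(v,v)}.\tag{5.1}$$

The spaces $Z$ and $Y$ enter the analysis only through constants $\tau_V,\tau_P\ge1$ such that
$$\min_{r\in Z}\|u-r\|_+^2\le\tau_V\,a(u,u)\quad\forall u\in V_b,\qquad \min_{z\in Y}\|w-z\|_+^2\le\tau_P\,s(w,w)\quad\forall w\in P.\tag{5.2}$$

**Lemma 5.1.** *Suppose that Assumption 1 and (2.2) hold and that $\beta>0$. The standard coarse space satisfies (5.2) with $\tau_V=1+C_P^2$ and $\tau_P=d(1+C_P^2)\beta^{-2}$.*

*Proof.* We work first on one subdomain. Write $u=u_0+r$, where $r$ is the orthogonal projection of $u$ onto $Z_i$. Then $u_0$ is $L^2$-orthogonal to every rigid motion $r_*$. Since $\mu$ is constant and $\epsilon(r_*)=0$,
$$\|u_0\|_+^2=(u,u_0)_+=(u-r_*,u_0)_+.$$
By (2.2), $\|u_0\|_+^2\le\inf_{r_*}\|u-r_*\|_+^2\le(1+C_P^2)a_i(u,u)$. Summing over $i$ gives $\tau_V$.

Likewise write $w=w_0+z$, where $z$ is the orthogonal projection of $w$ onto $Y_i$. Both components of $w_0=(\xi_0,p_0)$ have zero mean, so
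$$\|w_0\|_+^2=(w,w_0)_+=c_i(w,w_0)+\frac d{2\mu_i}(\xi-\bar\xi_i,\xi_0)_{\Omega_i}+\frac{\kappa_i}{H^2}(p-\bar p_i,p_0)_{\Omega_i}.$$
The Cauchy–Schwarz inequality and (2.2) give
$$\|w_0\|_+^2\le(1+C_P^2)\,c_i(w,w)+\frac d{2\mu_i}\|\xi-\bar\xi_i\|_{\Omega_i}^2.\tag{5.3}$$

Put $D=\sum_i(2\mu_i)^{-1}\|\xi-\bar\xi_i\|_{\Omega_i}^2$. The local condition in (2.4) and (5.1) imply $a(v_w,v_w)\ge\beta_L^2D$. The global condition implies
$$a(v_w,v_w)\ge\frac{\beta_S^2}{2\max\mu}\|\xi\|_\Omega^2\ge\beta_S^2\,\frac{\min\mu}{\max\mu}\,D.$$
Hence $D\le\beta^{-2}a(v_w,v_w)$. Summing (5.3) over $i$ and using $\beta\le1$ gives $\tau_P$. ∎

### 5.2. Condition number estimates

**Lemma 5.2.** *Assume (4.8) and (5.2). Every balanced $y$ satisfies*
$$y^TM_1^{-1}y\le\omega(1+\tau_V)\,y^TG^{-1}y.$$

*Proof.* For $w\in P_b$, Lemma 3.2 and (4.8) give $\langle g,E_Pw\rangle^2\le\omega\,(y^TG^{-1}y)\|w\|_+^2$. By (4.4),
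$$g^TM_P^{-1}g\le\omega\,y^TG^{-1}y.$$

Let $u$ be the minimizer in (3.3), so that $Lj=(I-E_V)u$. For every $r\in Z$, the orthogonality (4.6) gives
$$\|Lj\|_+^2\le\|Lj-(I-E_V)r\|_+^2=\|(I-E_V)(u-r)\|_+^2\le\omega\|u-r\|_+^2.$$
Minimizing over $r$ and using (4.5) and (5.2), we get
$$j^TM_\Lambda^{-1}j\le\omega\tau_V\,a(u,u)\le\omega\tau_V\,y^TG^{-1}y.$$
Adding the two estimates proves the lemma. ∎

**Lemma 5.3.** *Assume (5.2). Every balanced $y$ satisfies*
$$y^TG^{-1}y\le5\tau_P\,y^TM_1^{-1}y.$$

*Proof.* Put $m_P=(g^TM_P^{-1}g)^{1/2}$ and $m_\Lambda=\|Lj\|_+$. Define a functional on $P_b$ by
$$\ell(w)=\langle g,E_Pw\rangle-b(Lj,w).$$
By (4.4) and (3.4), $|\ell(w)|\le(m_P+m_\Lambda)\|w\|_+$. By (4.7), $\ell$ vanishes on $Y$. Hence (5.2) gives
$$|\ell(w)|\le\sqrt{\tau_P}\,(m_P+m_\Lambda)\,s(w,w)^{1/2}\qquad\forall w\in P.$$

Let $w_*\in P$ solve $s(w_*,w)=\ell(w)$ for all $w\in P$, and put $v_*=v_{w_*}$. Taking $w=w_*$ above shows that
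$$a(v_*,v_*)+c(w_*,w_*)=s(w_*,w_*)\le\tau_P(m_P+m_\Lambda)^2.\tag{5.4}$$

The function $u=Lj+v_*$ is admissible in (3.3). Since $E_P$ is the identity on $P$, we have for all $w\in P$
$$\langle g,w\rangle-b(u,w)=\ell(w)-b(v_*,w)=c(w_*,w).$$
The supremum in (3.3) therefore equals $c(w_*,w_*)$. The triangle inequality and (5.4) now yield
$$(y^TG^{-1}y)^{1/2}\le\big(a(u,u)+c(w_*,w_*)\big)^{1/2}\le m_\Lambda+\sqrt{\tau_P}\,(m_P+m_\Lambda)\le\sqrt{\tau_P}\,(m_P+2m_\Lambda).$$
Finally, $(m_P+2m_\Lambda)^2\le5(m_P^2+m_\Lambda^2)=5\,y^TM_1^{-1}y$. ∎

We now combine these estimates into the main result.

**Theorem 5.4.** *Let Assumption 1 hold and let $\beta>0$. Let $\widetilde V$ be any space satisfying (3.1). Let $M$ be given by (4.1) with the standard coarse space, whose dimension is at most $5N$ for $d=2$ and $8N$ for $d=3$.*

*(a) Under Assumption 2, the face–cube family with any $\delta\in[h,H]$ gives*
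$$\operatorname{cond}(M^{-1}G)\le C\,\eta\,\beta^{-2}\Big(1+\log\frac H\delta\Big)^2.$$

*(b) For arbitrary subdomains satisfying (2.2), the cube family gives*
$$\operatorname{cond}(M^{-1}G)\le C\,\eta\,\beta^{-2}(1+C_P^2)^2.$$

*The constant $C$ is independent of $N,h,H,\delta$, of $\Omega,\Gamma_d,\Gamma_p,\widetilde V$, and of $\mu,\lambda,\alpha,\kappa,c_0$. In particular, if $\beta_L>0$ and the two pressures use the same element, then $\eta\beta^{-2}\le\beta_L^{-2}$ and both bounds hold uniformly in all five coefficients.*

*Proof.* For $y\in X$, put $y_1=(I-GG_0)y$. Then $\Psi^Ty_1=0$, so $y_1$ is balanced. Since $G_0GG_0=G_0$,
$$y^TG^{-1}y=y^TG_0y+y_1^TG^{-1}y_1,\qquad y^TM^{-1}y=y^TG_0y+y_1^TM_1^{-1}y_1.$$
Apply Lemmas 5.2 and 5.3 to $y_1$. Whenever (4.8) and (5.2) hold, we obtain
$$\frac1{5\tau_P}\le\frac{y^TM^{-1}y}{y^TG^{-1}y}\le\omega(1+\tau_V)\qquad\forall y\ne0.$$
The extreme values of this quotient are the extreme eigenvalues of $M^{-1}G$. Hence
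$$\operatorname{cond}(M^{-1}G)\le10\,\omega\,\tau_V\tau_P.\tag{5.5}$$
Insert the constants of Lemmas 4.3 and 5.1. In case (a) we have $C_P\le C$, and in case (b) we have $\delta=H$. ∎

If $\mu$ and $\kappa$ also vary inside the subdomains, the local spaces can be chosen spectrally, in the manner of [19, 22]. Let $s_i(w,w)$ be $c_i(w,w)$ plus the $i$th term on the right of (5.1).

**Corollary 5.5.** *Let the subdomains and the elementwise constant coefficients be arbitrary, and fix $\tau\ge1$. Let $Z_i$ and $Y_i$ be spanned by the eigenvectors of $a_i$ and $s_i$, relative to $(\cdot,\cdot)_+$, with eigenvalues below $1/\tau$. With the cube family,*
$$\operatorname{cond}(M^{-1}G)\le C\eta\tau^2.$$

*Proof.* By (5.1), $\sum_is_i\le s$ on $P$. Expansion in the local eigenvectors therefore gives (5.2) with $\tau_V=\tau_P=\tau$. Apply (5.5) and Lemma 4.3. ∎

In this corollary the coarse dimension depends on the data and is not bounded in advance.

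## 6. Jumping coefficient examples

We now show that the constant in (1.1) cannot be uniform in the coefficients, even on a fixed mesh. We need the two pressure blocks of the block diagonal preconditioner $M_{\rm CPZ}^{-1}$ of [5, Section 4].

The total pressure block is
$$\sum_i\mu_iR_i^TD_i\mathcal M_i^{-1}D_iR_i.$$
Here $R_i$ restricts to the interface nodes of $\Omega_i$, and $\mathcal M_i$ is the interface Schur complement of the unweighted local mass matrix. The diagonal matrix $D_i$ has entries $\mu_i^{-1}/\sum_l\mu_l^{-1}$, where the sum runs over the subdomains sharing the node.

The fluid pressure block is the BDDC preconditioner [6] for the form $\int\kappa|\nabla p|^2+2\alpha^2\lambda^{-1}p^2$, with the weights $\kappa_i/\sum_l\kappa_l$.

Divide $\Omega=(0,1)^d$ into $N=(3n)^d$ equal cubes, grouped in blocks of $3^d$. Call the central cube of each block an *inclusion*, and let $\Omega_*$ be the complement of the closed inclusions. Fix the fine mesh, the boundary conditions and the primal spaces. Let $W$ be continuous and $c_0=\alpha^2/\lambda$. In this section, $C$ may depend on everything except a small parameter $t>0$.

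### 6.1. Jumps in the shear modulus

**Proposition 6.1.** *Let $\lambda=\alpha=\kappa=1$, with $\mu=t$ in the inclusions and $\mu=1$ in $\Omega_*$. Then $M_{\rm CPZ}^{-1}G$ has at least $3^{-d}N$ eigenvalues not exceeding $Ct$, and its condition number is at least $(Ct)^{-1}$.*

*Proof.* Choose a node $x_k$ of $W$ on the boundary of the $k$th inclusion. For $e\in\mathbb R^{n^d}$, let $y=(g,0)$ with $\langle g,w\rangle=\sum_ke_k\xi(x_k)$. The inclusions have $\mu_i=t$, and the weights of all other subdomains at $x_k$ are at most $t$. Hence
$$y^TM_{\rm CPZ}^{-1}y\le Ct|e|^2.$$

Let $\xi_e\in W$ equal $e_k$ at all nodes of the $k$th closed inclusion and zero at the remaining nodes. For $w_e=(\xi_e,0)$ we have $\langle g,w_e\rangle=|e|^2$ and $c(w_e,w_e)\le C|e|^2$.

For $u\in V$, the divergence theorem turns the integrals over the inclusions in $b(u,w_e)$ into boundary fluxes. The trace and Korn inequalities on the connected domain $\Omega_*$ then give
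$$|b(u,w_e)|\le C|e|\,a(u,u)^{1/2}.$$
Testing (3.3) with $w_e$ yields $|e|^2\le C\,y^TG^{-1}y$. The min–max principle now gives $n^d$ eigenvalues not exceeding $Ct$.

Next take $y=(g,0)$ with a fixed $g\ne0$ acting only on $p$. Then $y^TM_{\rm CPZ}^{-1}y$ is positive and independent of $t$. Choosing $u=0$ in (3.3) gives $y^TG^{-1}y\le C$. Thus the largest eigenvalue is at least $C^{-1}$. ∎

### 6.2. Jumps in the conductivity and the Biot–Willis coefficient

**Proposition 6.2.** *Let $\mu=\lambda=1$. Let $\kappa=\alpha^2=t$ in the inclusions, and let $\kappa=t^2$, $\alpha=1$ in $\Omega_*$. If some inclusion has a nontrivial dual fluid pressure space, then $\operatorname{cond}(M_{\rm CPZ}^{-1}G)\ge(Ct)^{-1}$ for small $t$.*

*Proof.* Let $q\ne0$ be the nodal vector of a dual fluid pressure function of that inclusion. Take $y=(g,0)$, where $g$ has fluid pressure component $q$ and zero total pressure component.

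As an element of the partially assembled pressure space, $q$ has energy at most $Ct$. The weights of the inclusion tend to one as $t\to0$. Testing the BDDC block with $q$ therefore gives $y^TM_{\rm CPZ}^{-1}y\ge(Ct)^{-1}$.

On the other hand, $c(w,w)\ge\|p\|_{\Omega_*}^2$, and all nodes on which $g$ acts lie in $\overline\Omega_*$. Choosing $u=0$ in (3.3) gives $y^TG^{-1}y\le C$. Thus the largest eigenvalue is at least $(Ct)^{-1}$.

Finally, take $y=(g,0)$ with a fixed $g\ne0$ acting only on $\xi$. Then $y^TM_{\rm CPZ}^{-1}y$ is independent of $t$. Lemma 3.2 with a fixed $w=(\xi,0)$ such that $\langle g,w\rangle\neq0$ gives $y^TG^{-1}y\ge C^{-1}$. So the smallest eigenvalue is at most $C$. ∎

In both examples $\eta\le2$. If $\beta_L>0$, Theorem 5.4 therefore bounds $\operatorname{cond}(M^{-1}G)$ uniformly in $t$.

## 7. Conclusion

For the reduced three-field Biot operator of [5], an overlapping deluxe average and at most eight coarse vectors per subdomain give a condition number bounded independently of $H/h$, once the overlap is proportional to $H$. The shear modulus and the conductivity are assumed constant on each subdomain. With subdomain inf-sup stability, and with either equal pressure elements or bounded $\mu/\lambda$, the bound is also uniform in all five coefficients.

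Each iteration costs more than one with $M_{\rm CPZ}$, because of the local averaging problems and the balancing step. Our results are theoretical, and we have not compared running times.
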